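# DISCOUNTING GROWTH NET OF LOSSES IN STOCHASTIC DYNAMIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Weighted norm methods require returns to be discounted along every feasible plan, however costly the plan may be. We study recursive programs whose returns may be unbounded on both sides. Choice sets are compact and continuous, transitions are weakly continuous, and the aggregator is increasing with Lipschitz constant $\delta<1$. Given a bound on gains and a measure of losses, we find two conditions that together are necessary and sufficient for every program in the associated class to have a continuous value function and optimal plans. First, large gains must be negligible relative to the losses of the same plan. Second, the least attainable loss must have a continuity property. When losses are present, the class requires future losses to be discounted at the full factor $\delta$, and plans with infinite expected loss are valued at $-\infty$. The main theorem of Durán (2003) is a special case.

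Keywords: Dynamic programming, Returns unbounded from above and below, Recursive aggregators, Continuity of the value function, Simons' inequality.

JEL classification numbers: C61.

## 1 INTRODUCTION

This paper asks how far the growth and boundedness assumptions of stochastic recursive programming can be weakened if the value function is to remain continuous and optimal plans are to exist. We give an exact answer for classes of programs defined by bounds on the aggregator. Returns may equal $-\infty$, and they may grow faster than they are discounted along some feasible plans.

The contraction argument of Blackwell (1965) was carried over to weighted norms by Wessels (1977) and Boyd (1990). Durán (2003, theorem 1) obtains continuity, existence and the principle of optimality for non additive aggregators and independent shocks. He needs a weight that bounds the absolute value of returns and whose expected growth is strictly discounted under all feasible choices. He identifies returns unbounded from below as the main limitation of this method. Rincón-Zapatero (2019) replaces geometric decay by summability, and Toda (2023) and Peng, Stachurski and Yeh (2026) replace it by spectral radius conditions. Jaśkiewicz and Nowak (2011) weight only the positive part of returns and obtain an upper semicontinuous value. With a constant discount factor, each of these conditions implies that

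$$\sum_t\ \sup_{\text{plans}}\ \delta^t\,E\big[(\text{return at date }t)^+\big]<\infty. \tag{1}$$

For additive programs, existence also follows from tail or uniform integrability conditions: see Schäl (1975), Dufour and Genadot (2017), and Feinberg, Jaśkiewicz and Nowak (2018). Returns unbounded from below are treated by Álvarez and Stokey (1998) under homogeneity and by Le Van and Vailakis (2005) in deterministic models. Ma, Stachurski and Toda (2022) treat them when the best return expected next period is bounded from below. Bloise, Le Van and Vailakis (2024) relate multiple values to multiple recursive utilities.

Our main result, theorem 1, treats gains and losses separately. We fix a technology, a Lipschitz constant, a bound $\varphi$ on gains and a measure $k$ of losses. We then consider all aggregators whose gains are at most of the order of $\varphi$ and whose losses are of the order of $k$, in the sense of assumption 1. All these programs have a continuous value function and optimal plans *if and only if* assumptions 2 and 3 hold. Assumption 2 allows gains to grow at any rate, provided that sustaining them is costly enough. It implies neither (1) nor the uniform integrability of gains. Assumption 3 concerns one additive program, the minimization of losses. Necessity is a statement about the class, since a single program may be well behaved by accident. As far as we know, both the characterization and its sufficiency half are new.

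Several ideas in the proofs are borrowed. Balder (1983) imposes uniform integrability only on sufficiently good plans, in deterministic growth problems. Squeezing the value between upper and lower iterates is the method of Ozaki and Streufert (1996). Our lower bound is a relative of the bridging condition of Whittle (1979). Orihuela and Ruiz Galán (2012) derive compactness from attainment in penalized problems, and Dufour and Prieto-Rumeau (2023) characterize compactness of occupation measures in absorbing models. Our attainment argument rests on Simons (1972).

Section 2 presents the assumptions and ways to check them. Section 3 defines total returns and states the theorem. Section 4 contains further examples and the limits of the result. The longer proofs are in two appendices.

## 2 DISCOUNTING GROWTH NET OF LOSSES

States $s$ and actions $a$ lie in Borel subsets $S$ and $A$ of Polish spaces. Feasible actions are given by a continuous correspondence $\Gamma$ with nonempty compact values. Its graph is $H$, with typical element $h=(s,a)$. The next state is drawn from a probability $Q(\cdot\,|h)$ that is weakly continuous in $h$, and we write $Qf(h)=\int f(s')\,Q(ds'|h)$. In Durán (2003), $s=(z,x)$, $a=(y,c)$, and the next state is $(z',y)$ with $z'$ drawn from a fixed law. Here shocks may also be correlated.

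Fix $\delta\in(0,1)$ and two continuous functions, the *gain* $\varphi:H\to[0,\infty)$ and the *loss* $k:H\to[0,\infty]$. Write $\lambda^*=\lambda^+$ if $k\equiv0$, and $\lambda^*=\lambda$ otherwise.

**Assumption 1** The aggregator $W:\{k<\infty\}\times\mathbb R\to\mathbb R$ is continuous. It is nondecreasing and Lipschitz of constant $\delta$ in its second argument. For some $C\ge1$ and all $(h,\lambda)$,

$$W(h,0)\ge -C\big(1+\varphi(h)+k(h)\big),\qquad W(h,\lambda)\le C\big(1+\varphi(h)\big)-\frac{k(h)}{C}+\delta\lambda^*. \tag{2}$$

When $k\equiv0$, (2) says only that $|W(\cdot,0)|\le C(1+\varphi)$. Otherwise it also says that future losses are discounted at the full factor $\delta$, up to an error of the order of the gain.

**Example 1** Let $u$ be continuous with values in $[-\infty,\infty)$. Let $g$ be nondecreasing and Lipschitz of constant one, with $g(\lambda)-\lambda$ bounded above. Then $W(h,\lambda)=u(h)+\delta g(\lambda)$ satisfies assumption 1 with $\varphi=u^+$ and $k=u^-$. The additive case is $g(\lambda)=\lambda$. A non additive case is $g(\lambda)=\log(1+\lambda^+)-\lambda^-$.

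A *plan* $\pi$ consists of an initial state $s_0$ and Borel functions $a_t(s_0,\dots,s_t)\in\Gamma(s_t)$. With $h_t=(s_t,a_t)$, its total loss and its gains in excess of $N\ge0$ are

$$K(\pi)=E\sum_{t\ge0}\delta^tk(h_t),\qquad \Phi_N(\pi)=E\sum_{t\ge0}\delta^t\big(\varphi(h_t)-N\big)^+.$$

The plan is *viable* if $K(\pi)<\infty$. Let $J(s)$ be the infimum of $K$ over plans starting at $s$, and put

$$L=k+\delta QJ,\qquad D=\{J<\infty\},\qquad H_0=\{L<\infty\}.$$

It is classical that $J$ is lower semicontinuous, that $J(s)=\min_aL(s,a)$, and that a stationary plan $\tau$ attains $J$ from every state (Schäl (1975); Feinberg, Kasyanov and Zadoianchuk (2012)). Both $\delta^nEJ(s_n)$ and $\delta^nEL(h_n)$ are at most the discounted loss from date $n$ on. Along a viable plan, therefore, $h_t\in H_0$ almost surely and $\delta^nEJ(s_n)\to0$. The Bellman equation is

$$f(s)=(Mf)(s):=\sup_{a:\,(s,a)\in H_0}W\big(s,a,Qf(s,a)\big),\qquad s\in D. \tag{3}$$

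If $k\equiv0$, all plans are viable, $D=S$ and $H_0=H$.

The next two assumptions do not involve $W$.

**Assumption 2** For every $\varepsilon>0$ and every compact $S_0\subset S$ there is $N$ such that

$$\Phi_N(\pi)\le\varepsilon\big(1+K(\pi)\big)$$

for all viable plans starting in $S_0$.

**Assumption 3** If $s_n\to s$ and $(s,a)\in H_0$, there are $a_n\in\Gamma(s_n)$ with $a_n\to a$ and $L(s_n,a_n)\to L(s,a)$.

Assumption 3 is automatic when $k\equiv0$. Applied to $a=\tau(s)$, it shows that $J:S\to[0,\infty]$ is continuous, so that $D$ is open.

We use four standard facts.

- (S1) If $f$ is lower semicontinuous and bounded below, then $Qf$ is lower semicontinuous.
- (S2) Taking the supremum over $\Gamma(s)$ preserves upper and lower semicontinuity (Berge's theorem). An upper semicontinuous function on $H$ has a Borel maximizing selection (Brown and Purves (1973, corollary 1)).
- (S3) If upper semicontinuous functions on a compact set decrease to a limit, their maxima decrease to the maximum of the limit.
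- (S4) Let $\nu$ be a probability on $S$. If a Borel subset of $H$ has nonempty sections at $\nu$ almost every state, some Borel selection of $\Gamma$ lies in it $\nu$ almost everywhere (Bertsekas and Shreve (1978, proposition 7.49 and lemma 7.27)).

The following is a one sided form of lemma 1 in Durán (2003).

**Lemma 1** *Let $\chi:S\to[0,\infty]$ be continuous, let $h_n\to h$, and suppose $Q\chi(h_n)\to Q\chi(h)<\infty$. If $f$ is real and lower semicontinuous on $\{\chi<\infty\}$ and $f\ge-\chi$, then $\liminf Qf(h_n)\ge Qf(h)$.*

Proof: The open set $\{\chi<\infty\}$ carries $Q(\cdot\,|h)$ and, for large $n$, $Q(\cdot\,|h_n)$. Extended by zero, $f+\chi$ is nonnegative and lower semicontinuous on $S$. Apply (S1) to it and subtract $Q\chi$. ■

Assumption 2 can be checked with a weight. The first test below corresponds to assumptions 2 to 4 in Durán (2003). The second needs no continuity of the weight and lets losses pay for growth.

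**Proposition 1** *Assumption 2 holds in each of the following cases.*

*(a) There are a continuous $\psi:S\to[0,\infty)$ and $\alpha\in(0,1)$ such that $Q\psi$ is continuous, $\varphi(h)\le\psi(s)$ and $\delta Q\psi(h)\le\alpha\psi(s)$ on $H$.*

*(b) There are a Borel $\psi\ge0$, bounded on compact sets, and a Borel $\zeta\ge0$ with $\zeta(x)/x\to\infty$ as $x\to\infty$, such that*

$$\zeta(\varphi(h))+\delta Q\psi(h)\le\psi(s)+k(h)\quad\text{on }H. \tag{4}$$

Proof: (a) Put $Tf(s)=\sup_a\delta Qf(s,a)$. If $f$ is continuous and $0\le f\le\beta\psi$, lemma 1 applied to $\pm f$ shows that $Qf$ is continuous. Hence $Tf$ is continuous and at most $\alpha\beta\psi$. If such functions decrease to zero, so do their images under $T$, by (S3). Now

$$\Phi_N(\pi)\le\sum_tT^t(\psi-N)^+(s_0).$$

The $t$th term is at most $\alpha^t\psi$, so the series is continuous and decreases to zero as $N\to\infty$. By (S3) the convergence is uniform on compact sets.

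(b) Iterating (4) gives $E\sum_t\delta^t\zeta(\varphi(h_t))\le\psi(s_0)+K(\pi)$. Thus $\Phi_N(\pi)\le\eta_N(\psi(s_0)+K(\pi))$, where $\eta_N=\sup_{x>N}x/\zeta(x)\to0$. ■

**Example 2** A firm has capital $x\ge0$ and productivity $z>0$, where $\log z$ is a Gaussian autoregression with coefficient in $(-1,1)$. It invests $i\in[0,\gamma x]$, and next period's capital is $(1-d)x+i$ with $d\in[0,1]$. Its return is $zx^\theta-i$, with $0<\theta<1$. Take $\varphi=zx^\theta$ and $k=i$. Then $J=0$ and $L=k$, so assumption 3 holds.

Choose $1<p<1/\theta$ and put $q=p/(1-\theta p)$. Young's inequality gives $\varphi^p\le x+z^q$. Therefore (4) holds with $\zeta(\varphi)=(1-\delta)\varphi^p$ and

$$\psi(z,x)=x+(1-\delta)\sum_t\delta^tE[z_t^q\mid z_0=z],$$

which is bounded on compact sets. Assumption 2 thus holds for every $\gamma$ and every $\delta<1$.

Suppose now that $\delta(1-d+\gamma)^\theta>1$ and $x_0>0$. Investing as much as possible before date $t$ and nothing at $t$ gives an expected discounted return at $t$ that tends to infinity. So (1) fails, and the total discounted gain is not even bounded over plans.

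Assumption 3 can also be checked with a weight, whose drift has to be controlled under just one choice per state. The last inequality below resembles the detectability conditions of control theory (Grimm et al. (2005)).

**Proposition 2** *Assumption 3 holds if $QJ:H\to[0,\infty]$ is continuous. This is the case if there is a continuous $\chi:S\to[0,\infty]$, with $Q\chi$ continuous, such that for some $B>0$ and all $s$*

$$\min_a\{k(s,a)+\delta Q\chi(s,a)\}\le\chi(s)\le B\big(1+\min_ak(s,a)\big).$$

Proof: The first claim follows from the lower hemicontinuity of $\Gamma$. For the second, iterating the left inequality along a minimizing selection gives $J\le\chi$. The right inequality gives $\chi\le B(1+J)$.

Let $f$ be upper semicontinuous with $J\le f\le\chi$. Then $Qf$ is upper semicontinuous. Where $Q\chi$ is finite, this is lemma 1 applied to $-f$. Elsewhere $Qf\ge QJ=\infty$.

Consequently the functions $\chi_0=\chi$ and $\chi_{n+1}=\inf_a\{k+\delta Q\chi_n\}$ are upper semicontinuous. They decrease and lie above $J$. Following $\tau$ from $s\in D$ gives

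$$\chi_n(s)\le J(s)+\delta^nE\chi(s_n)\to J(s).$$

So $J$ is upper semicontinuous, and hence so is $QJ$. Lower semicontinuity is (S1). ■

**Example 3** Out of wealth $w\ge0$ an agent consumes $c\in[0,w]$ and saves $y=w-c$. Next period's wealth is $f(z,y)$, with independent and identically distributed $z$. Suppose that $f$ is continuous, that $f(z,0)=0$, and that

$$\underline b(z)\min\{y,1\}\le f(z,y)\le\bar b(z)(1+y),$$

where $\log\underline b$ and $\log\bar b$ are integrable. We do not assume that $f$ is monotone or concave. Take $\varphi=\log(1+c)$ and $k=(\log c)^-$.

For large $\eta$, proposition 1(a) applies with $\psi=\eta+\log(1+w)$. Proposition 2 applies with $\chi=\eta+(\log w)^-/(1-\delta)$. Its left inequality follows by choosing $c=w/2$, and its right inequality from $c\le w$. The function $Q\chi$ is continuous at $y>0$ by dominated convergence. At $y=0$ it is infinite, and continuous by (S1).

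This covers logarithmic utility in the AK model, which Durán (2003, example 10) gives as a case beyond his method.

## 3 THE PRINCIPLE OF OPTIMALITY AND ITS CONVERSE

Let $W$ satisfy assumption 1. Let $\pi$ be viable with $\Phi_0(\pi)<\infty$; under assumption 2 every viable plan has this property. For $f$ with $f(s_n)$ integrable, define

$$Y_n=f(s_n),\qquad Y_t=W(h_t,E_tY_{t+1})\quad(t<n),\qquad U_n(\pi;f)=Y_0,$$

where $E_t$ is the expectation given $s_0,\dots,s_t$. All terms are integrable because $|W(h,\lambda)|\le C(1+\varphi+k)+\delta|\lambda|$. The Lipschitz property gives

$$|U_n(\pi;f)-U_n(\pi;0)|\le\delta^nE|f(s_n)| \tag{5}$$

and $|U_{n+1}(\pi;0)-U_n(\pi;0)|\le\delta^nE|W(h_n,0)|$. Hence the *total return* $U(\pi)=\lim_nU_n(\pi;0)$ exists. With $\bar\Phi(\pi)=E\sum_t\delta^t(1+\varphi(h_t))$, (2) yields

$$-C\bar\Phi(\pi)-CK(\pi)\le U(\pi)\le C\bar\Phi(\pi)-K(\pi)/C. \tag{6}$$

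Plans that are not viable are assigned $U=-\infty$. The *value function* $v(s)$ is the supremum of $U$ over plans starting at $s$. A plan is *optimal* if it attains this supremum.

**Remark 1** In either case of proposition 1, this convention and the restriction to $H_0$ in (3) are immaterial. Only the case $k\not\equiv0$ needs an argument. Set $W=-\infty$ when $k=\infty$ or $\lambda=-\infty$. A constant plus a multiple of $\psi$ gives a function $\psi'\ge0$ with $C(1+\varphi)+\delta Q\psi'\le\psi'+k/(2C)$. Backward induction then shows that, for every plan, $U_n(\pi;0)$ is defined and

$$U_n(\pi;0)\le\psi'(s_0)-\frac1{2C}E\sum_{t<n}\delta^tk(h_t).$$

So $U_n\to-\infty$ for plans that are not viable. Also $v\le\psi'-J/(2C)$, whence $W(h,Qv(h))=-\infty$ outside $H_0$.

The weights need not be guessed, because the program supplies them. For $C\ge1$ and $s\in D$ let

$$V_C(s)=\sup\{C\bar\Phi(\pi)-K(\pi)/C:\ \pi\text{ viable from }s\}.$$

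This is nondecreasing in $C$. A Borel function $f$ on $D$ is *admissible* if $-V_C-CJ\le f\le V_C$ for some $C$.

**Lemma 2** *Under assumption 2, $V_C$ is Borel and finite, and it is bounded above on $S_0\cap D$ for every compact $S_0\subset S$. Moreover,*

$$C(1+\varphi(h))-k(h)/C+\delta QV_C(h)\le V_C(s)\quad\text{on }H_0. \tag{7}$$

*Every admissible $f$ has $Q|f|<\infty$ on $H_0$, and $\delta^nE|f(s_n)|\to0$ along every viable plan.*

Put $F(h)=W(h,Qv(h))$ on $H_0$ and $F=-\infty$ on the rest of $H$.

**Proposition 3** *Under assumptions 1 to 3, $v:S\to[-\infty,\infty)$ is continuous, its restriction to $D$ is admissible, $F$ is upper semicontinuous, and $v(s)=\max_aF(s,a)$ for all $s$.*

Both results are proved in appendix A. The next one links solutions of the Bellman equation to plans. Viability of the plans that a solution generates is part of its conclusion.

**Proposition 4** *Let assumptions 1 and 2 hold, let $f$ be an admissible solution of (3), and let $\eta\ge0$. Suppose that a plan starts in $D$ and satisfies, almost surely for all $t$,*

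$$h_t\in H_0,\qquad W(h_t,Qf(h_t))\ge f(s_t)-\eta. \tag{8}$$

*Then it is viable and $U(\pi)\ge f(s_0)-\eta/(1-\delta)$. Moreover, $f=v$ on $D$.*

Proof: Take $C$ large enough to serve both $W$ and $f$. If $k\equiv0$, every plan is viable. Otherwise let $e=V_{2C}-f\ge0$. At any $h$ satisfying (8), inequalities (2) and (7) give

$$f(s)-\eta\le C(1+\varphi)-k/C+\delta QV_{2C}-\delta Qe\le V_{2C}(s)-k/(2C)-\delta Qe.$$

That is, $k/(2C)+\delta Qe\le e+\eta$. All terms are nonnegative, so iteration yields

$$K(\pi)\le2C\big(e(s_0)+\eta/(1-\delta)\big)<\infty.$$

Backward induction gives $U_n(\pi;f)\ge f(s_0)-\eta/(1-\delta)$. By (5) and lemma 2, $U_n(\pi;f)\to U(\pi)$, which proves the first claim.

For $\eta>0$ and $s_0\in D$, a plan satisfying (8) can be built date by date with (S4). Hence $v\ge f$. Conversely, every viable plan has $U_n(\pi;f)\le f(s_0)$ by (3). Letting $n\to\infty$ gives $v\le f$. ■

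We can now state the main result.

**Theorem 1** *Fix $\Gamma$, $Q$, $\delta$, $\varphi$ and $k$ as in section 2. The following are equivalent.*

*(i) Assumptions 2 and 3 hold.*

*(ii) For every aggregator satisfying assumption 1, each viable plan has a well defined finite total return, the value function $v:S\to[-\infty,\infty)$ is continuous, and there is an optimal plan from every state in $D$.*

*(iii) The conclusion of (ii) holds for the additive aggregators $g(h)-\varepsilon k(h)+\delta\lambda$, where $\varepsilon>0$ and $g$ is continuous, bounded below, and bounded above by a multiple of $1+\varphi$.*

*When these statements hold, every aggregator satisfying assumption 1 has the following further properties.*

*(a) The value function is finite exactly on $D$, and there it is the unique admissible solution of (3).*

*(b) On $D$, the policy correspondence $G(s)=\{a\in\Gamma(s):F(s,a)=v(s)\}$ is upper hemicontinuous, has nonempty compact values, and has a Borel selection.*

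*(c) A plan starting in $D$ is optimal if $a_t\in G(s_t)$ almost surely for all $t$. The converse holds if $W$ is strictly increasing in $\lambda$.*

Proof: Assume (i). Propositions 3 and 4 give continuity and (a). Statement (b) follows from (S2), the upper semicontinuity of $F$ and the continuity of $v$. Proposition 4 with $f=v$ and $\eta=0$ gives the first half of (c). In particular, any Borel selection of $G$ generates an optimal plan, and (ii) holds.

For the converse in (c), let $\pi$ be optimal from $D$, and hence viable. The sequence $U_n(\pi;v)$ decreases to $U(\pi)$. Suppose that $F(h_n)<v(s_n)$ with positive probability. In the recursion defining $U_{n+1}(\pi;v)$ we have $Y_t\le v(s_t)$. By strict monotonicity and backward induction, this inequality is strict with positive probability for each $t\le n$. At $t=0$ this gives $U(\pi)<v(s_0)$, a contradiction.

Clearly (ii) implies (iii). Appendix B proves that (iii) implies (i). ■

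To recover theorem 1 of Durán (2003), take $k\equiv0$ and use proposition 1(a).[^1] The bound $|U(\pi)|\le E\sum_t\delta^t|W(h_t,0)|$ shows that $v$ is bounded by a multiple of his weight $\psi$.

[^1]: An aggregator given only for $\lambda$ in a closed interval containing zero can be continued with slope $\delta$ outside that interval. This does not change total returns.

## 4 COMMENTS AND FURTHER EXAMPLES

Examples 2 and 3 have returns unbounded from below. The theorem also reaches past (1) when returns are nonnegative and shocks are independent.

**Example 4** The state is a date $n\ge1$ and wealth $w\ge0$. After consumption $c\in[0,w]$, wealth becomes $z\,(n/(n+1))^\kappa(w-c)$, where $\kappa>0$. The shocks $z>0$ are independent with law $\mu$. Let $\varphi=c^\theta$ with $0<\theta<1$, let $k\equiv0$, and suppose that growth is critical: $\delta Ez^\theta=1$.

Every plan has

$$c_t=e_t\,w\,z_1\cdots z_t\,\big(n/(n+t)\big)^\kappa,$$

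with adapted shares $e_t\ge0$ such that $\sum_te_t\le1$. Put $\beta_t=(n/(n+t))^{\kappa\theta}$. Let $\tilde E$ be the expectation when shocks have law $\delta z^\theta\mu(dz)$. By Hölder's inequality,

$$\sum_{t\ge m}\delta^tEc_t^\theta=w^\theta\,\tilde E\sum_{t\ge m}\beta_te_t^\theta\le w^\theta\Big(\sum_{t\ge m}\beta_t^{1/(1-\theta)}\Big)^{1-\theta}.$$

If $\kappa\theta>1-\theta$, these tails vanish uniformly on compact sets. Each earlier term is dominated by the integrable variable $(wz_1\cdots z_t)^\theta$, so assumption 2 holds. If $\kappa\theta\le1-\theta$, shares proportional to $\beta_t^{1/(1-\theta)}$ over longer and longer horizons make total gains unbounded.

Thus assumption 2 holds exactly when $\kappa\theta>1-\theta$. Condition (1) reads $\sum_t\beta_t<\infty$ and needs $\kappa\theta>1$. No weight as in proposition 1(a) exists for any $\kappa$, because $\beta_t$ does not decay geometrically.

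Sometimes assumption 3 follows from a scaling argument of the kind used by Álvarez and Stokey (1998). It has to be carried out only for $k$. The theorem then transfers continuity to aggregators that have no scaling property.

**Example 5** Consider the AK model with correlated productivity in Durán (2003, examples 7 and 9). Productivity follows $b_{t+1}=z_{t+1}b_t^\gamma$, with $0<\gamma<1$ and independent, identically distributed $z_t>0$. Wealth follows $w_{t+1}=b_{t+1}(w_t-c_t)$. Let $\varphi=c^\theta$, and let $k$ be either $c^{-\eta}$ with $\eta>0$, or $(\log c)^-$.

We have $c_t\le w_0b_1\cdots b_t$, a bound that increases with $(b_0,w_0)$, and

$$E(b_1\cdots b_t)^\theta=b_0^{\theta(\gamma+\dots+\gamma^t)}\prod_{i=1}^tEz^{\theta(1-\gamma^i)/(1-\gamma)}.$$

By the ratio test and dominated convergence, assumption 2 holds if $\delta Ez^{\theta/(1-\gamma)}<1$. Related growth conditions for autoregressive shocks appear in Rincón-Zapatero (2019) and Peng, Stachurski and Yeh (2026).

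Assumption 3 needs no restriction. The function $QJ$ depends only on $b$ and on saving $y$. Suppose that each of them is multiplied by a factor of at least $r<1$. Consuming the same shares of wealth as before then multiplies consumption at every date by at least $\rho=r^{1/(1-\gamma)}$. So $QJ$ rises at most by the factor $\rho^{-\eta}$ in the first case, and at most by the amount $|\log\rho|/(1-\delta)$ in the second. Hence $QJ$ is upper semicontinuous where $y>0$, and it is infinite at $y=0$. By (S1) it is continuous, and proposition 2 applies.

The result has limits. Assumptions 2 and 3 are necessary for the class as a whole, and some members of the class may behave well when they fail. When $k\not\equiv0$, inequality (2) excludes aggregators whose slope for very negative $\lambda$ stays away from $\delta$. Outside the cases covered by remark 1, the value $-\infty$ for a plan with infinite gains and infinite losses is a convention, and (3) must be read with its restriction to $H_0$. Finally, we keep a constant Lipschitz bound and ordinary expectations, and we give no rate of convergence for value iteration. Peng, Stachurski and Yeh (2026) are more general in those three respects, under their stronger growth condition.

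## A THE VALUE FUNCTION

We first treat bounded gains and then approximate.

**Lemma 3** *Suppose that $W$ satisfies assumption 1 with $\varphi=0$. Then $v$ and $F$ are upper semicontinuous, and $v(s)=\max_aF(s,a)$ for all $s$. If assumption 3 holds, $v$ is continuous.*

Proof: If $k\equiv0$, then $M$ is a contraction on the bounded continuous functions. Its fixed point $f$ satisfies $U_n(\pi;f)\le f(s_0)$, with equality along a maximizing selection. By (5), $f=v$, and all the claims follow.

Now let $k\not\equiv0$. Set $W=-\infty$ when $k=\infty$ or $\lambda=-\infty$. By (2), this extension is continuous on $H\times[-\infty,\infty)$. Let $b=C/(1-\delta)$ and $\ell=-b-CJ$. Applying (6) to $\tau$ gives $v\ge\ell$.

*Step 1: iteration from above.* Let $u_0=b$ and

$$u_{n+1}(s)=\max_{a\in\Gamma(s)}W(s,a,Qu_n(s,a)).$$

Since $u_1\le b$, the sequence decreases. Its terms are upper semicontinuous by (S1) and (S2). By (S3) and monotone convergence, its limit $u$ satisfies $u(s)=\max_aW(s,a,Qu(s,a))$. Let $\sigma$ be a Borel maximizing selection.

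Every viable plan has $U_n(\pi;0)\le u_n(s_0)$, so $v\le u$. Along $\sigma$, (2) gives

$$k/C+\delta Q(b-u)\le b-u.$$

The plan generated by $\sigma$ from $s$ therefore has loss at most $C(b-u(s))$. If $u(s)>-\infty$, this plan is viable and

$$u(s)=U_n(\sigma;u)\le U_n(\sigma;0)+\delta^nb\to U(\sigma).$$

Hence $u=v$, and $\sigma$ is viable from every state in $D$. We have also shown that $v\le b-J/C$. It follows that $W(h,Qv(h))\le b-L(h)/C$, which is $-\infty$ outside $H_0$. So $F=W(\cdot,Qv)$ on all of $H$, and the first assertions are proved.

*Step 2: iteration from below.* Let assumption 3 hold. On $H_0$ we have

$$W(h,Q\ell)\ge-C(1+k)+\delta Q\ell=-b-CL.$$

Thus $M\ell\ge\ell$ on $D$, and the functions $f_n=M^n\ell$ increase and lie below $v$.

We show by induction that they are lower semicontinuous on the open set $D$. This is true of $f_0$. Let $s^j\to s$ and $h=(s,a)\in H_0$, and take $h^j=(s^j,a^j)$ from assumption 3. Since $k$ is continuous and finite at $h$, we have $QJ(h^j)\to QJ(h)<\infty$. Lemma 1 with $\chi=-\ell$ gives $\liminf_jQf_n(h^j)\ge Qf_n(h)$. Therefore

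$$\liminf_jf_{n+1}(s^j)\ge W(h,Qf_n(h)).$$

Taking the supremum over $a$ completes the induction.

For $s\in D$ the pair $(s,\sigma(s))$ lies in $H_0$. Hence $0\le v(s)-f_{n+1}(s)\le\delta Q(v-f_n)(s,\sigma(s))$. Iterating along the viable plan $\sigma$,

$$0\le v(s)-f_n(s)\le\delta^nE\big[2b+CJ(s_n)\big]\to0.$$

So $v$ is lower semicontinuous on $D$. Outside $D$ it equals $-\infty$, and lower semicontinuity is trivial. ■

**Proof of lemma 2:** Let $g\ge0$ be continuous and $\varepsilon>0$. For $s\in D$, let $P(s)$ be the supremum of $E\sum_t\delta^t(g-\varepsilon k)(h_t)$ over viable plans from $s$. It is the increasing limit, as $m\to\infty$, of the values obtained with $\min\{g,m\}$ in place of $g$. These values are at least $-\varepsilon J$ and are covered by lemma 3. By monotone convergence, $P$ is Borel and

$$P\ge-\varepsilon J,\qquad g(h)-\varepsilon k(h)+\delta QP(h)\le P(s)\quad\text{on }H_0. \tag{9}$$

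This proves (7). It also applies to

$$R_{N,\varepsilon}(s)=\sup\{\Phi_N(\pi)-\varepsilon K(\pi):\ \pi\text{ viable from }s\}.$$

Assumption 2 says that, for each $\varepsilon$ and each compact $S_0$, we have $R_{N,\varepsilon}\le\varepsilon$ on $S_0\cap D$ for all large $N$. For $\varepsilon\le C^{-2}$,

$$V_C\le\frac{C(1+N)}{1-\delta}+CR_{N,\varepsilon}. \tag{10}$$

This gives the upper bound on compact sets. An admissible $f$ satisfies $|f|\le V_C^++CJ$, and $V_C^+\le V_C+J/C$. So $Q|f|<\infty$ on $H_0$, by (7).

Fix a viable plan and $\varepsilon\le C^{-2}$, and choose $N$ with $R_{N,\varepsilon}(s_0)\le\varepsilon$. Iterating (9) gives

$$\delta^nE(R_{N,\varepsilon}+\varepsilon J)(s_n)\le\varepsilon+\varepsilon\Big(E\sum_{t<n}\delta^tk(h_t)+\delta^nEJ(s_n)\Big)\le\varepsilon(1+K(\pi)).$$

Since $R_{N,\varepsilon}+\varepsilon J\ge0$, (10) implies $\limsup_n\delta^nEV_C^+(s_n)\le C\varepsilon(1+K(\pi))$. Let $\varepsilon\to0$ and recall that $\delta^nEJ(s_n)\to0$. ■

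**Proof of proposition 3:** Let $W_N(h,\lambda)$ be the point closest to $W(h,\lambda)$ in the interval

$$\big[-C(1+N+k)-\delta\lambda^-,\ \ C(1+N)-k/C+\delta\lambda^*\big].$$

Then $W_N$ satisfies assumption 1 with the same $\varphi$ and $C$. It also satisfies it with $\varphi=0$ and the constant $C(1+N)$. Moreover, $|W-W_N|\le C(\varphi-N)^+$. Let $U^N$, $v_N$ and $F_N$ be the objects associated with $W_N$. The Lipschitz property gives $|U-U^N|\le C\Phi_N$ on viable plans. By lemma 3, $v_N$ is continuous, $F_N$ is upper semicontinuous, and $v_N=\max_aF_N$.

*Step 1: nearly optimal plans have bounded losses.* By (6), every viable plan has $U(\pi)\le V_{2C}(s_0)-K(\pi)/(2C)$. Also $C\bar\Phi(\tau)\le V_C+J/C$. Together with (6), these give on $D$

$$-V_C-2CJ\le v\le V_{2C}-J/(2C). \tag{11}$$

Put $\Psi=V_{2C}+CJ$, so that $\Psi\ge1$. If $U(\pi)\ge v(s_0)-1$, then

$$K(\pi)/(2C)\le2\Psi(s_0)+1\le3\Psi(s_0).$$

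The same statements hold for $U^N$ and $v_N$. Thus both $v(s)$ and $v_N(s)$ are suprema over the plans from $s$ with $K\le6C\Psi(s)$. Since $\Phi_N\le R_{N,\varepsilon}(s)+\varepsilon K$, we obtain, for all $N$ and $\varepsilon$,

$$|v-v_N|\le CR_{N,\varepsilon}+6C^2\varepsilon\Psi\quad\text{on }D. \tag{12}$$

By assumption 2, $v_N\to v$ pointwise. So $v$ is Borel, and it is admissible by (11).

*Step 2: convergence of action values.* Fix a compact $S_0$ and a number $B\ge0$ with $V_{2C}\le B$ on $S_0\cap D$. Let $h=(s,a)\in H_0$ with $s\in S_0$. From (2), (7) and (11),

$$\max\{F(h),F_N(h)\}\le B-L(h)/(2C). \tag{13}$$

(When $k\equiv0$, use $V_{2C}\ge0$ to bound $(Qv)^+$.) Next, (7) gives $\delta Q\Psi(h)\le B+CL(h)$. For $N$ large enough, depending only on $\varepsilon$ and $S_0$, (9) gives

$$(\varphi(h)-N)^++\delta QR_{N,\varepsilon}(h)\le\varepsilon(1+k(h)).$$

Combining these two bounds with (12),

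$$|F-F_N|(h)\le C(\varphi(h)-N)^++\delta Q|v-v_N|(h)\le C\varepsilon(1+L(h))+6C^2\varepsilon(B+CL(h)). \tag{14}$$

*Step 3: conclusion.* Fix a real number $c$. Wherever $F$ or $F_N$ exceeds $c$, (13) gives $L\le2C(B-c)$. By (14), therefore,

$$\max\{F_N,c\}\to\max\{F,c\}\quad\text{uniformly on }\{h\in H:s\in S_0\}.$$

Every convergent sequence in $H$ lies in a set of this form, and $c$ is arbitrary. Hence $F$ is upper semicontinuous.

Maximizing over $a$ shows that $\max\{v_N,c\}$ converges to $\max\{\max_aF,c\}$, uniformly on compact sets. Its pointwise limit is $\max\{v,c\}$. So $v=\max_aF$, and $\max\{v,c\}$ is continuous for every $c$. This is continuity of $v$ into $[-\infty,\infty)$. ■

## B NECESSITY

Throughout this appendix, statement (iii) of theorem 1 holds. We use the following result.

*Simons' inequality* (Simons (1972, lemma 2)). Let $(x_N)$ be a uniformly bounded sequence of real functions on a set $\Pi$. Suppose that $\sum_N\omega_Nx_N$ attains its supremum whenever $\omega_N\ge0$ and $\sum_N\omega_N=1$. Then

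$$\inf\Big\{\sup_\Pi x:\ x\text{ a finite convex combination of the }x_N\Big\}\le\sup_{\pi\in\Pi}\limsup_Nx_N(\pi).$$

**Proposition 5** *Assumption 2 holds.*

Proof: Fix $\varepsilon>0$, and extend $R_{N,\varepsilon}$ by $-\infty$ outside $D$. It is the value function of a program in (iii), so it is continuous and never $+\infty$. It decreases with $N$. By (S3), it suffices to prove that $\lim_NR_{N,\varepsilon}(s)\le0$ for each $s\in D$.

For $N=0,1,\dots$, put $x_N=\Phi_N-\varepsilon K$ on the viable plans from $s$. Each combination $x=\sum_N\omega_Nx_N$ is the total return of the program in (iii) with $g=\sum_N\omega_N(\varphi-N)^+$. It therefore attains its supremum. Furthermore,

$$x(\pi)\le R_{0,\varepsilon/2}(s)-\varepsilon K(\pi)/2,\qquad x(\tau)\ge-\varepsilon J(s).$$

So there is $m$, independent of $\omega$, such that all maximizers belong to $\Pi=\{K\le m\}$. On $\Pi$ we have $-\varepsilon m\le x_N\le R_{0,\varepsilon}(s)$, and Simons' inequality applies.

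For each viable plan $\Phi_0$ is finite, so $x_N\to-\varepsilon K\le0$. A finite convex combination is at least $x_N$, where $N$ is the largest index used, and $\sup_\Pi x_N=R_{N,\varepsilon}(s)$. Hence $\inf_NR_{N,\varepsilon}(s)\le0$. ■

For assumption 3 we use only bounded perturbations of the loss. The difficulty is that a penalty meant to force today's action also changes future values. We offset that effect with a function of the state.

**Proposition 6** *Assumption 3 holds.*

Proof: For bounded continuous $g$ on $H$, let $J_g(s)$ be the infimum of $E\sum_t\delta^t(k+g)(h_t)$ over viable plans from $s$. By (iii), each $J_g$ is continuous. In particular, $J$ is continuous and $D$ is open.

Fix $h^\circ=(s^\circ,a^\circ)\in H_0$, a sequence $s^n\to s^\circ$, and $\eta>0$. With $d$ the metric of $A$, define

$$p(s,a)=\big(L(h^\circ)+2\eta\big)\min\{1,d(a,a^\circ)/\eta\},\qquad m(s)=\min_a(L+p)(s,a).$$

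The function $m$ is lower semicontinuous. Let $\tau'$ be a Borel minimizing selection. Put $e=m-J$ on $D$ and $e=0$ elsewhere. Then $e$ is bounded, nonnegative and lower semicontinuous. By Baire's theorem there are continuous $e_j\ge0$ increasing to $e$. Let $g_j(s,a)=p(s,a)-e_j(s)$. On $H_0$,

$$k+g_j+\delta QJ\ge J+e-e_j, \tag{15}$$

with equality when $a=\tau'(s)$.

Sum (15) along any viable plan, using $\delta^tEJ(s_t)\to0$ and $e\ge e_j$. This gives

$$J_{g_j}\ge J+e-e_j=m-e_j\quad\text{on }D.$$

The plan $\tau'$ is viable from $s^\circ$, because $k+\delta QJ\le J+\sup p$ along it. Summing (15) with equality along this plan gives

$$J_{g_j}(s^\circ)\le J(s^\circ)+E\sum_t\delta^t(e-e_j)(s_t).$$

The right side tends to $J(s^\circ)$ as $j\to\infty$, by dominated convergence. Since $J_{g_j}$ and $e_j$ are continuous,

$$\limsup_nm(s^n)\le J_{g_j}(s^\circ)+e_j(s^\circ)\quad\text{for every }j.$$

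Letting $j\to\infty$ yields $\limsup_nm(s^n)\le m(s^\circ)\le L(h^\circ)$.

For large $n$, the action $a^n=\tau'(s^n)$ therefore satisfies $(L+p)(s^n,a^n)<L(h^\circ)+\eta$. As $L$ and $p$ are nonnegative, this forces

$$d(a^n,a^\circ)<\eta\qquad\text{and}\qquad L(s^n,a^n)<L(h^\circ)+\eta.$$

A diagonal choice with $\eta\to0$ gives $a^n\to a^\circ$ and $\limsup_nL(s^n,a^n)\le L(h^\circ)$. The reverse inequality holds because $L$ is lower semicontinuous. ■

Propositions 5 and 6 complete the proof of theorem 1.
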